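# An Exponential Separation Between Surrogate Losses for Fixed-Target DQN

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. showed that fixed-target DQN contracts in sup norm if each inner loop reduces its surrogate loss by a factor α, and they proposed a soft-ℓ∞ surrogate. They left open whether AdamW on a deep network achieves this reduction, and they gave no lower bound showing that the choice of loss matters. We address both questions.

Let $\underline w$ be the smallest replay probability. With the soft-ℓ∞ loss, AdamW on a deep ReLU network satisfies the α-condition, up to any prescribed additive error, with width and step count polylogarithmic in $1/\underline w$. Under a standard completeness assumption, this gives end-to-end sup-norm convergence with a coverage-free error floor.

On instances satisfying the same assumption, every method driven by gradients of the squared loss needs (parameters) × (steps) polynomial in $1/\underline w$. This holds for every architecture and optimizer, even in exact arithmetic. We also give a guarantee for residual networks that does not require the features to stay near initialization.

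## 1 Introduction

Fixed-target DQN alternates between computing Bellman targets from a frozen network and regressing on them. The backup contracts in sup norm, while the regression usually minimizes an average under a replay distribution $w$. Liu et al. [1] quantified this mismatch through the relative decrease α that each regression must achieve. For their soft-ℓ∞ loss, unlike for mean squared error (MSE), the required α does not depend on the coverage $\underline w=\min_x w(x)$.

This does not yet show that one loss is cheaper than another. The threshold enters their step budgets only through $\log(1/\alpha)$. Those budgets are tabular, and each is at least proportional to the number of state-action pairs, including the one for soft-ℓ∞. Moreover, the conditions are only sufficient, so a better network or optimizer might compensate for the geometry of MSE. We show that none can.

Our contributions are:

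1. We certify the α-condition, up to additive error, for finitely many AdamW steps on deep ReLU networks in the lazy regime, with weight decay anchored at initialization. This addresses the open problem in [1, Section 6] (Theorem 3.1).
2. We prove convergence of the full two-loop algorithm with network size and update count polylogarithmic in the coverage. The result extends to infinite state spaces (Theorem 3.3).
3. We prove a polynomial lower bound for MSE and all other Bregman losses, for any architecture and optimizer. The gap between the losses is therefore exponential (Theorem 3.4 and Corollary 3.5).
4. We remove the lazy regime for residual networks, at a cost that is exponential in the accuracy but independent of the coverage (Theorem 3.6).

## 2 Background

### 2.1 Notation and Definitions

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $|\cdot|$ is the Euclidean or Frobenius norm. The letter $c$ denotes a sufficiently large constant that may change between occurrences. It depends only on the depth $L$ and on Adam's parameter $\beta_2$, as do the constants in $O(\cdot)$. Throughout, $\varepsilon,\delta\in(0,1/2)$.

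### 2.2 Reinforcement Learning

We consider a discounted MDP with finitely many actions and rewards $|r|\le1$, and we put $R=1/(1-\gamma)$. Episodes may terminate, with continuation value zero. Each pair $x=(s,a)$ is identified with a unit vector in $\mathbb R^d$. The Bellman optimality operator is $\mathcal T$, with fixed point $Q^\star$.

For finite MDPs we measure coverage by $\underline w$. In general, $w$ has *concentrability* $C$ if the law of $(s_h,a_h)$ is at most $Cw$ for every time $h$ and every nonstationary policy started from the initial distribution. We write $J(\pi)$ for the expected discounted return.

### 2.3 Surrogate Losses for Q-Learning

**(a) Soft-ℓ∞.** For a residual $e$ on a finite set $X$ with positive probability weights $w$, let

$$\mathcal L_\beta(e)=\frac1\beta\log\sum_{x\in X}w(x)\cosh(\beta e(x)).$$

This function is convex and nonnegative. By [1, Lemmas C.3 and D.1] and their proofs,

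$$\|e\|_\infty-\frac{\log(2/\underline w)}{\beta}\le\mathcal L_\beta(e)\le\|e\|_\infty,\tag{1}$$

$$\|\nabla\mathcal L_\beta(e)\|_1\le1,\qquad \|\nabla\mathcal L_\beta(e)-\nabla\mathcal L_\beta(e')\|_1\le2\beta\|e-e'\|_\infty.\tag{2}$$

**(b) Target-affine losses.** We call a per-sample loss $\ell(q,y)$ *target-affine* if $\partial_q\ell(q,y)$ is affine in the target $y$. Every smooth Bregman divergence has this property, including MSE and the log-loss.

### 2.4 Network and Optimizer

Fix a depth $L\ge2$ and a width $m\ge d$. Define

$$h_0=\sqrt m\,x,\qquad z_l=\frac{W_lh_{l-1}}{\sqrt m},\qquad h_l=\sqrt2\,(z_l)_+\in\mathbb R^m,\qquad \Psi(W,x)=\frac{\mathsf a^\top h_L}{\sqrt m}.$$

The initial matrices $W^0_1,\dots,W^0_L$ have independent $N(0,1)$ entries. The output signs $\mathsf a\in\{\pm1\}^m$ are uniform and stay fixed. For a radius $\rho\ge1$, the model is

$$f_\theta(x)=\Psi\big(W^0+\tfrac\rho m\theta,\,x\big)-\Psi(W^0,x),\qquad\theta\in\mathbb R^P,\quad P\le Lm^2.\tag{3}$$

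Gradients are computed by backpropagation, with ReLU derivative $0$ at $0$.

We use bias-corrected AdamW [2] with any $0\le\beta_1\le\beta_2<1$, which includes the defaults. Given gradients $g_0,\dots,g_k$, it computes, coordinatewise,

$$\bar m_k=\frac{\sum_{j\le k}\beta_1^jg_{k-j}}{\sum_{j\le k}\beta_1^j},\qquad \bar v_k=\frac{\sum_{j\le k}\beta_2^jg_{k-j}^2}{\sum_{j\le k}\beta_2^j},\qquad u_k=\frac{\bar m_k}{\sqrt{\bar v_k}+\epsilon_A},$$

$$\theta_{k+1}=(1-\eta)\theta_k-\eta u_k.\tag{4}$$

We take $\eta\in(0,1]$ and $0<\epsilon_A\le\varepsilon/(2P)$. In model (3), the weight decay pulls $W$ toward $W^0$. Put $U=(1-\beta_2)^{-1/2}$, or $U=1$ if $\beta_1=\beta_2$. The iterates never leave the box $\|\theta\|_\infty\le U$ (Lemma A.1).

Define the arc-cosine functions

$$\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad\kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi},$$

and let $\varphi$ be the $(L-1)$-fold composition of $\kappa_1$. The infinite-width tangent kernel of layer $L$ is

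$$\mathcal K(x,x')=\varphi(t)\,\kappa_0(\varphi(t)),\qquad t=\langle x,x'\rangle.$$

Let $\mathcal H_B$ be the ball of radius $B\ge1$ in its reproducing kernel Hilbert space.

## 3 Main Contribution

Section 3.1 treats one inner loop and Section 3.2 the full algorithm. Section 3.3 gives the lower bound, and Section 3.4 leaves the lazy regime. Proofs are in the appendices.

### 3.1 The α-Condition for AdamW

Fix a finite set $X$ with weights $w$. For a target $y\in\mathbb R^X$, let

$$F(\theta)=\mathcal L_\beta(f_\theta-y),\qquad F^\star=\min_{\|\theta\|_\infty\le1}F(\theta).$$

**Theorem 3.1 (Certified inner loop).** *Let $\beta,\rho\ge1$ and $\Lambda=\log(m|X|/\delta)$. Suppose that*

$$m\ge c\,\beta^6\rho^{14}\Lambda^3\varepsilon^{-6},\qquad \eta\le\frac{\varepsilon}{c\beta\rho^2}.$$

*With probability at least $1-\delta$ over the initialization, the following hold simultaneously for all targets $y$.*

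*(i) From every starting point with $\|\theta_0\|_\infty\le U$, and for every $K$,*

$$F(\theta_K)-F^\star\le(1-\eta)^K\big(F(\theta_0)-F^\star\big)+\varepsilon.$$

*(ii) If $\rho\ge cB^2\sqrt\Lambda/\varepsilon$, then $F^\star\le\inf_{y'\in\mathcal H_B}\max_X|y-y'|+\varepsilon$.*

By (1), the temperature $\beta=\log(2/\underline w)/\varepsilon$ makes $F$ an $\varepsilon$-accurate proxy for the worst residual. For fixed $\rho$, a reduction factor α then costs

$$K=O\Big(\frac{\rho^2}{\varepsilon^2}\log\frac2{\underline w}\,\log\frac1\alpha\Big)$$

steps. The proof avoids the Polyak–Łojasiewicz inequality used in [1], which is where the polynomial factor enters their bound. It uses instead that $\nabla\mathcal L_\beta$ has total mass at most one, so entrywise control of the tangent kernel suffices.

### 3.2 Algorithm and Outer-Loop Convergence

We measure the inherent Bellman error against a class that does not depend on the width.

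**Assumption 3.2 (Approximate completeness).** For every $Q$ with $\|Q\|_\infty\le R$, there is $y\in\mathcal H_B$ with $\|\mathcal TQ-y\|_\infty\le\varepsilon_\infty$.

The case $\varepsilon_\infty=0$ is the usual assumption in kernel and neural RL [3]. It includes linear MDPs.

**Algorithm 1 (Fixed-target DQN with soft-ℓ∞ and AdamW).** Start with $\theta=0$ and $Q_0=0$. For $t=0,\dots,T-1$:

1. Draw $b$ independent pairs $x_i\sim w$, and $n$ successors $s'_{ij}$ of each.
2. Set $Y_i=r(x_i)+\frac\gamma n\sum_j\max_{a'}Q_t(s'_{ij},a')$.
3. Reset the Adam moments. From the current $\theta$, take $K$ steps (4) on $\frac1\beta\log\big(\frac1b\sum_i\cosh(\beta(f_\theta(x_i)-Y_i))\big)$.
4. Let $Q_{t+1}$ be $f_\theta$ clipped to $[-R,R]$.

For a finite MDP, the *population version* uses $\mathcal L_\beta(f_\theta-\mathcal TQ_t)$ in step 3. This is the objective analyzed in [1].

**Theorem 3.3 (End-to-end convergence).** *Suppose Assumption 3.2 holds. Let $\chi\in(0,1)$ and $\Gamma=\log\frac{dBRT}{\chi\varepsilon\delta}$. There are choices of $\beta,\rho,\eta$ and*

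$$K=O\Big(\frac{B^4\Gamma^3}{\varepsilon^4}\Big),\quad m=O\Big(d+\frac{B^{28}\Gamma^{16}}{\varepsilon^{26}}\Big),\quad b=O\Big(\frac{m^2\Gamma^2}{\chi}\Big),\quad n=O\Big(\frac{R^2\Gamma}{\varepsilon^2}\Big)$$

*such that, with probability at least $1-3\delta$, for every $t<T$,*

$$w\big\{x:|Q_{t+1}(x)-\mathcal TQ_t(x)|>\varepsilon_\infty+6\varepsilon\big\}\le\chi.\tag{5}$$

*For deterministic transitions, $n=1$ suffices. On this event:*

*(a) If the MDP is finite and $\chi=\underline w/2$, then*

$$\|Q_T-Q^\star\|_\infty\le\gamma^TR+\frac{\varepsilon_\infty+6\varepsilon}{1-\gamma}.$$

*In this case (5) and the bound also hold for the population version.*

*(b) If $w$ has concentrability $C$ and $\chi=\varepsilon/(2RC)$, then the greedy policy $\pi_T$ of $Q_T$ satisfies*

$$J(\pi^\star)-J(\pi_T)\le\frac{2\gamma^TR}{1-\gamma}+\frac{2(\varepsilon_\infty+7\varepsilon)}{(1-\gamma)^2}.$$

Coverage enters the batch size nearly linearly, enters the network size and update count polylogarithmically, and does not enter the error floor.

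### 3.3 A Lower Bound for the Squared Loss

A *gradient learner* consists of any differentiable model with $P$ parameters and any optimizer. It knows the inputs and the transition structure, but accesses the rewards and replay weights only through exact gradients of its loss. It evaluates $K\ge1$ gradients in total, at adaptively chosen parameters, and then outputs any deterministic policy. It may use randomness, unlimited memory and unlimited computation.

We say that it *fails* if $V^\star(s)-V^\pi(s)\ge1/2$ at some state.

**Theorem 3.4 (No architecture or optimizer repairs MSE).** *For every large $N$ and every $\varepsilon_0\in(0,1/8]$, there are two families of MDPs with $N$ states and two actions. They have deterministic transitions and satisfy Assumption 3.2 with $d,B=O(\log N)$. Every gradient learner with a target-affine loss fails with probability at least $1/3$ on some member of the family in each of the following cases.*

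*(a) In the first family, $\varepsilon_\infty=0$ and $\underline w\ge N^{-3/2}/3$. The learner uses population gradients, and*

$$PK\le\frac{N}{c\log N}.$$

*(b) In the second family, $\varepsilon_\infty=\varepsilon_0$ and $w$ is uniform. The learner may use population gradients, random minibatches, or batches of its own choice, and*

$$PK\le\frac{\varepsilon_0^2N}{c\log N}.$$

Up to a logarithm, MSE therefore needs $PK\gtrsim\underline w^{-2/3}$ under exact completeness and $PK\gtrsim\varepsilon_\infty^2/\underline w$ in general. For constant $\varepsilon_\infty$, the second bound is tight up to the logarithm, since a lookup table recovers these rewards from one gradient.

The reason is that a target-affine gradient is a linear sketch of the weights and weighted targets. A short linear sketch cannot find one exceptional state among many small fluctuations. The soft-ℓ∞ gradient amplifies that state before averaging.

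**Corollary 3.5 (Exponential separation).** *Fix $\gamma$. On every member of both families, the population version of Algorithm 1 has failure probability at most $0.01$ with $PK=\operatorname{polylog}(N)$. Achieving this with a target-affine loss requires $PK=\Omega(N/\log N)$, for fixed $\varepsilon_0$.*

### 3.4 Beyond the Lazy Regime

Theorem 3.1 keeps the network close to its linearization. The next result does not. Consider

$$f_\theta(x)=\frac Am\sum_{i=1}^m\mathsf a_i\,\sigma\big(\langle W_i,x\rangle+\Delta_i(x;\theta')\big),\qquad\theta=(\mathsf a,\theta').\tag{6}$$

Here the $W_i\sim N(0,I_d)$ are independent and form a fixed input embedding. The activation satisfies $|\sigma(z)-z_+|\le1$, as softplus, GELU and SiLU do. The residual body $\Delta$ is any network with $|\Delta_i|\le D$ whenever $\|\theta'\|_\infty\le1$. For example, $L$ residual blocks with tanh outputs give $D=L$.

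Assume that $f_\theta(x)$ is twice continuously differentiable in $\theta$. Let $G\ge1$ bound the $\ell_1$ norms of its gradient and Hessian on the unit box, for all $x\in X$. Let $\mathcal B_B$ be the Barron ball of functions $\int\langle v,x\rangle_+\,d\nu(v)$, where $\nu$ is a signed measure on unit vectors with total variation at most $B$.

**Theorem 3.6 (Moving features).** *Let $\beta_1=\beta_2$ and $\beta\ge1$. Set*

$$\lambda=\frac{B(2D+5)}{\varepsilon},\qquad p=\Pr\{N(0,1)\in[\lambda,\lambda+1]\},\qquad A=\frac{B}{p\lambda}.$$

*Suppose $m\ge c\,(d+\log(m/\delta))^2/p^2$ and $\eta\le\varepsilon/(c\beta G^2)$. With probability at least $1-\delta$, for every target $y$ and every $\|\theta_0\|_\infty\le1$, AdamW applied to all of $\theta$ satisfies*

$$F(\theta_K)\le\inf_{y'\in\mathcal B_B}\max_X|y-y'|+2\varepsilon+(1-\eta)^KF(\theta_0).$$

The width is now independent of the coverage, and the step count depends on it only through $\beta=\log(2/\underline w)/\varepsilon$. The price is $1/p=e^{O(\lambda^2)}$.

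## 4 Related Works

The α-condition for DQN and the soft-ℓ∞ surrogate are due to Liu et al. [1]. Fitted Q-iteration analyses [4, 5, 6] assume an exact or sufficiently accurate regression, and we use their error propagation. Analyses of neural TD and Q-learning [7, 8] control a mean-square error, with width and step count polynomial in the inverse accuracy. Converting that error to sup norm makes both polynomial in $1/\underline w$, although those methods use only one transition per update. Recent work studies mean-field and infinite-width dynamics [9, 10], and $L_p$ residual minimization with linear features [11]. Amortila et al. [12] obtain a coverage-free error floor from single transitions, using a minimax objective for which they give no efficient algorithm.

Our upper bound builds on several known ideas. Logarithmic dependence on the number of constraints comes from boosting and soft-max smoothing [13, 14]. Polylogarithmic width is known for margin classification with gradient descent [15, 16]. The ReLU estimates in Appendix B follow [17, 18]. Xie and Li [19] identified sign descent with weight decay as a Frank–Wolfe method on a cube, and showed that limits of AdamW are KKT points there. Lemma A.1 is a finite-time version with both moment averages. The comparison with a fixed output layer in Theorem 3.6 resembles Shamir's argument for residual networks [20].

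That the loss determines what gradients reveal was studied for sparse functions with inexact queries in [21]. Our lower bound allows exact gradients and follows the averaging method of adaptive sensing [22]. Nearly orthogonal inputs with one exceptional reward also appear in [23].

## 5 Conclusion and Limitations

The choice of surrogate can change the cost of fixed-target DQN, measured in parameters times updates, from polynomial to polylogarithmic in the inverse coverage. For the squared loss, no architecture or optimizer recovers the difference.

The gain is not in the number of samples, since rare states must still be observed. Algorithm 1 reuses one large batch per period, resets the moments, and anchors weight decay at initialization. In stochastic MDPs it averages several successors, because soft-ℓ∞ is biased on single sampled targets. The exponents in our bounds are far from practical, and we report no experiments.

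Theorem 3.6 shows that moving features cannot obstruct convergence, not that they help. Theorem 3.4 covers the Huber loss only while residuals stay in its quadratic zone. It does not cover soft Huber or residual-based prioritization.

## A AdamW as an Inexact Frank–Wolfe Method

**Lemma A.1.** *Suppose that a differentiable function $\tilde F$, a number $F^\circ$, and the vectors $g(\theta)$ supplied to AdamW satisfy, on the box $\|\theta\|_\infty\le U$,*

$$\|\nabla\tilde F(\theta)-\nabla\tilde F(\theta')\|_1\le S\|\theta-\theta'\|_\infty,\qquad\|g(\theta)-\nabla\tilde F(\theta)\|_1\le\nu,$$

$$\langle\nabla\tilde F(\theta),\theta\rangle+\|\nabla\tilde F(\theta)\|_1\ge\tilde F(\theta)-F^\circ.\tag{7}$$

*Then iterates started in the box remain there, and*

$$\tilde F(\theta_K)-F^\circ\le(1-\eta)^K\big(\tilde F(\theta_0)-F^\circ\big)+c(\nu+\eta S)+P\epsilon_A.$$

*Proof.* The weight of $g_{k-j}$ in $\bar m_k$ is at most $\beta_2^j$. The weight of $g_{k-j}^2$ in $\bar v_k$ is at least $(1-\beta_2)\beta_2^j$. The two weights coincide if $\beta_1=\beta_2$. In either case, Jensen's inequality gives $\bar m_k^2\le U^2\bar v_k$. Hence $\|u_k\|_\infty\le U$ for any gradient sequence, the box is invariant, and $\|\theta_{k+1}-\theta_k\|_\infty\le2U\eta$.

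Put $\bar g=\nabla\tilde F(\theta_k)$ and $q=\sqrt{\beta_2}$, and define the vector $E$ by

$$E_i=\sum_{j\le k}q^j\,|g_{k-j,i}-\bar g_i|.$$

Since $\|g_{k-j}-\bar g\|_1\le\nu+2U\eta Sj$, we have $\|E\|_1\le(\nu+2U\eta S)/(1-q)^2$.

In each coordinate, $|\bar m_k-\bar g|\le E$. The triangle inequality for the weighted Euclidean norm that defines $\sqrt{\bar v_k}$ also gives $\big|\sqrt{\bar v_k}-|\bar g|\big|\le E$. Using $a^2/s\ge2|a|-s$ for $s>0$, we obtain, in each coordinate,

$$\bar g\,u_k\ge\frac{\bar m_k^2}{\sqrt{\bar v_k}+\epsilon_A}-UE\ge2|\bar m_k|-\sqrt{\bar v_k}-\epsilon_A-UE\ge|\bar g|-(U+3)E-\epsilon_A.$$

Sum over coordinates. Smoothness and (7) then give

$$\begin{aligned}\tilde F(\theta_{k+1})&\le\tilde F(\theta_k)-\eta\langle\bar g,\theta_k+u_k\rangle+2SU^2\eta^2\\&\le\tilde F(\theta_k)-\eta\big(\tilde F(\theta_k)-F^\circ\big)+\eta\big(c(\nu+\eta S)+P\epsilon_A\big).\end{aligned}$$

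Iterating proves the claim. ∎

## B Proof of Theorem 3.1

**Basic setup.** Let $D_l=\sqrt2\operatorname{diag}(\mathbf 1\{z_l>0\})$. Define $\mathsf b_L=\mathsf a$ and $\mathsf b_{l-1}=W_l^\top D_l\mathsf b_l/\sqrt m$. Backpropagation gives

$$\frac{\partial\Psi}{\partial W_l}=\frac1mD_l\mathsf b_lh_{l-1}^\top.\tag{8}$$

Let $J_\theta(x)$ be the resulting gradient of $f_\theta(x)$. Its $l$-th block is $\rho/m$ times (8) and has at most $m^2$ entries. So the $\ell_1$ norm of that block is at most $\rho$ times the Frobenius norm of (8), and the same holds for differences.

A superscript $0$ denotes a value at initialization. The width assumption implies $m\ge c\Lambda^3$ and $U\rho\le\sqrt m$.

**Step 1: Initialization.** Put $s=(\rho^2/m)^{1/3}$. With probability at least $1-\delta$, the following hold for all $1\le l\le L$ and $x,x'\in X$:

- (I1) $\|W_l^0\|_{\rm op}\le3\sqrt m$, and hence $|\mathsf b_l^0|\le c\sqrt m$.
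- (I2) $\big|\frac1m\langle h_l^0(x),h_l^0(x')\rangle-\kappa_1^{\circ l}(\langle x,x'\rangle)\big|\le c\sqrt{\Lambda/m}$. In particular, $|h_l^0|^2/m\in[1/2,2]$.
- (I3) $\big|\langle\frac{\partial\Psi}{\partial W_L}(W^0,x),\frac{\partial\Psi}{\partial W_L}(W^0,x')\rangle-\mathcal K(x,x')\big|\le c(\Lambda/m)^{1/4}$.
- (I4) $\|h_l^0\|_\infty\le c\sqrt\Lambda$ and $\|\mathsf b_l^0\|_\infty\le c\sqrt\Lambda$.
- (I5) At most $c(ms+\Lambda)$ coordinates of $z_l^0$ lie in $[-s,s]$.

Item (I1) is the standard bound for Gaussian matrices.

For the other items, condition on the layers below $l$. The pairs $(z_{l,i}^0(x),z_{l,i}^0(x'))$ are then independent centered Gaussians whose covariance is the Gram matrix of $h^0_{l-1}/\sqrt m$. For standard Gaussians $z,z'$ with correlation $t$,

$$2\,\mathbb E[z_+z'_+]=\kappa_1(t),\qquad 2\Pr\{z>0,\,z'>0\}=\kappa_0(t).$$

Bernstein's inequality and the Lipschitz continuity of $\kappa_1$ give (I2) by induction. The inner product in (I3) equals

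$$\frac2m\#\{i:z^0_{L,i}(x)>0,\ z^0_{L,i}(x')>0\}\cdot\frac1m\langle h^0_{L-1}(x),h^0_{L-1}(x')\rangle.$$

Thus (I3) follows from (I2), Hoeffding's inequality and the $\tfrac12$-Hölder continuity of $\kappa_0$.

Gaussian tails bound $\|h_l^0\|_\infty$. On (I1), each coordinate of $\mathsf b_l^0$ is a linear form in the independent signs $\mathsf a$ with coefficient norm at most $c$, so Hoeffding's inequality completes (I4). Each coordinate of $z_l^0$ lies in $[-s,s]$ with conditional probability at most $2s$, so a Chernoff bound gives (I5). A union bound finishes this step.

**Step 2: Stability of the Jacobian.** Let $\|\theta\|_\infty\le U$. Then $\|W_l-W_l^0\|_{\rm op}\le U\rho$ and $\|W_l\|_{\rm op}\le4\sqrt m$. Therefore

$$|z_l-z_l^0|\le4|h_{l-1}-h_{l-1}^0|+c\rho.$$

By induction, $|z_l-z_l^0|$ and $|h_l-h_l^0|$ are at most $c\rho$.

A unit can change its activation pattern only if its initial preactivation lies in $[-s,s]$ or moves by more than $s$. The number of such units is at most

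$$c\,(ms+\Lambda+\rho^2/s^2)\le c\,(m\rho)^{2/3}.$$

Together with (I1) and (I4), this gives

$$|D_l\mathsf b_l-D_l^0\mathsf b_l^0|\le\sqrt2\,|\mathsf b_l-\mathsf b_l^0|+c\sqrt\Lambda\,(m\rho)^{1/3},$$

$$|\mathsf b_{l-1}-\mathsf b_{l-1}^0|\le4\,|D_l\mathsf b_l-D_l^0\mathsf b_l^0|+c\rho.$$

Since $\mathsf b_L=\mathsf b_L^0$ and $\rho\le(m\rho)^{1/3}$, backward induction bounds both left sides by $c\sqrt\Lambda(m\rho)^{1/3}$. Substituting in (8) yields

$$\|J_0(x)\|_1\le c\rho,\qquad\|J_\theta(x)-J_0(x)\|_1\le\zeta:=c\rho^{4/3}\sqrt\Lambda\,m^{-1/6}.\tag{9}$$

On $[0,1]$, the map $\tau\mapsto f_{\tau\theta}(x)$ is continuous and piecewise polynomial. On each of finitely many open intervals the activation pattern is constant, and there the derivative is $\langle J_{\tau\theta}(x),\theta\rangle$. Since $f_0=0$, integration gives

$$|f_\theta(x)-\langle J_0(x),\theta\rangle|\le U\zeta.\tag{10}$$

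**Step 3: The α-condition.** Regard $J_0$ as a matrix with rows indexed by $X$, and let $\tilde F(\theta)=\mathcal L_\beta(J_0\theta-y)$. By (2), (9) and (10), on the box of radius $U$:

- $|F-\tilde F|\le U\zeta$;
- $\tilde F$ is smooth with $S\le c\beta\rho^2$;
- the computed gradient $J_\theta^\top\nabla\mathcal L_\beta(f_\theta-y)$ is within $\nu\le c\beta\rho\zeta$ of $\nabla\tilde F(\theta)$ in $\ell_1$.

Let $\theta^\circ$ minimize $\tilde F$ on the unit box, and put $F^\circ=\tilde F(\theta^\circ)$. Then $|F^\circ-F^\star|\le U\zeta$. Condition (7) follows from convexity:

$$\tilde F(\theta)-F^\circ\le\langle\nabla\tilde F(\theta),\theta-\theta^\circ\rangle\le\langle\nabla\tilde F(\theta),\theta\rangle+\|\nabla\tilde F(\theta)\|_1.$$

Lemma A.1 now gives (i) with additive error $c\beta\rho\zeta+c\eta\beta\rho^2+P\epsilon_A$. The assumptions on $m$, $\eta$ and $\epsilon_A$ make this at most $\varepsilon$.

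**Step 4: Approximation.** Let $y'\in\mathcal H_B$. By the minimax theorem,

$$\min_{\|\theta\|_\infty\le1}\max_X|J_0\theta-y'|=\max_{\|\mu\|_1\le1}\big(\langle\mu,y'\rangle-\|J_0^\top\mu\|_1\big).\tag{11}$$

Fix $\mu$, and put $M=\sum_x\mu(x)\frac{\partial\Psi}{\partial W_L}(W^0,x)$. The reproducing property and (I3) give

$$\langle\mu,y'\rangle\le B\sqrt{\mu^\top\mathcal K\mu}\le B|M|+cB(\Lambda/m)^{1/8}.$$

Since $L\ge2$, (8) and (I4) give $\|M\|_\infty\le c\sqrt\Lambda/m$. Hence

$$\|J_0^\top\mu\|_1\ge\frac\rho m\|M\|_1\ge\frac\rho m\,\frac{|M|^2}{\|M\|_\infty}\ge\frac{\rho|M|^2}{c\sqrt\Lambda}.$$

Maximizing over $|M|$ bounds (11) by $cB^2\sqrt\Lambda/\rho+cB(\Lambda/m)^{1/8}\le\varepsilon/2$. Since also $U\zeta\le\varepsilon/2$, claim (ii) follows from (10) and (1). ∎

## C Proof of Theorem 3.3

**Step 1: Parameters.** Let $\Lambda=c'\Gamma$ for a large constant $c'$, and set

$$\beta=\frac{\log(2b)}{\varepsilon},\qquad\rho=\frac{cB^2\sqrt\Lambda}{\varepsilon},\qquad\eta=\frac{\varepsilon}{c\beta\rho^2},\qquad K=\Big\lceil\frac1\eta\log\frac{c\rho+R}{\varepsilon}\Big\rceil.$$

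Take $m=d+\lceil c\Lambda^9\rho^{14}\varepsilon^{-12}\rceil$, $b=\lceil cm^2\Lambda^2/\chi\rceil$ and $n=\lceil2R^2\Lambda/\varepsilon^2\rceil$. Then $\log(mbT/\delta)=O(\Gamma+\log c')$, which is at most $\Lambda$ for large $c'$. In particular $\beta\le\Lambda/\varepsilon$. These choices have the stated orders and satisfy Theorem 3.1 with failure probability $\delta/T$.

**Step 2: Error on the batch.** The sampled pairs are independent of the initialization. So, with probability at least $1-\delta$, Theorem 3.1 holds for all $T$ batches. It is uniform over targets and starting points, so their dependence on the initialization causes no difficulty.

By Hoeffding's inequality, with probability at least $1-\delta$ we also have $|Y_i-\mathcal TQ_t(x_i)|\le\varepsilon$ for all $i$ and $t$. For deterministic transitions this holds with $n=1$.

Assumption 3.2 and Theorem 3.1(ii) give $F^\star\le\varepsilon_\infty+2\varepsilon$. By (9) and (10), the loss at the start of a period is at most $c\rho+R$. Theorem 3.1(i) therefore bounds the final loss by $\varepsilon_\infty+4\varepsilon$. Using (1) and the target error once more,

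$$\max_i|f_\theta(x_i)-\mathcal TQ_t(x_i)|\le\varepsilon_\infty+6\varepsilon.\tag{12}$$

For the population version, apply the same argument with $X$ the set of all pairs and $\beta=\log(2/\underline w)/\varepsilon$. Since $|X|\le1/\underline w\le b$, inequality (12) then holds on all pairs.

**Step 3: Error off the batch.** Condition on the initialization and on earlier periods, so that $\mathcal TQ_t$ is fixed. A ReLU network with $P$ weights and fixed depth has pseudodimension $O(P\log P)$ [24]. Hence the sets

$$\{x:|f_\theta(x)-\mathcal TQ_t(x)|>\varepsilon_\infty+6\varepsilon\},\qquad\theta\in\mathbb R^P,$$

form a class of VC dimension $V=O(P\log P)$.

By [25], if $b\ge\frac c\chi\big(V\log\frac2\chi+\log\frac T\delta\big)$, then with probability at least $1-\delta/T$ every such set that misses the batch has measure at most $\chi$. Our $b$ satisfies this condition. Clipping cannot increase the residual, because $\|\mathcal TQ_t\|_\infty\le R$. A union bound and (12) prove (5).

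**Step 4: Outer recursion.** In case (a), the set in (5) is empty. Thus

$$\|Q_{t+1}-Q^\star\|_\infty\le\gamma\|Q_t-Q^\star\|_\infty+\varepsilon_\infty+6\varepsilon,$$

and iterating gives the claim.

In case (b), let $E_t$ be the supremum of $\mathbb E_\nu|Q_t-Q^\star|$ over the state-action laws $\nu$ in the definition of $C$. By (5), each such law satisfies

$$\mathbb E_\nu|Q_{t+1}-\mathcal TQ_t|\le\varepsilon_\infty+6\varepsilon+2RC\chi=\varepsilon_\infty+7\varepsilon.$$

Following $\nu$ by one transition and the action maximizing $|Q_t-Q^\star|$ produces another such law. Hence $E_{t+1}\le\gamma E_t+\varepsilon_\infty+7\varepsilon$, with $E_0\le R$. Finally,

$$J(\pi^\star)-J(\pi_T)=\sum_{h\ge0}\gamma^h\,\mathbb E_{\pi_T}\big[V^\star(s_h)-Q^\star(s_h,a_h)\big]\le\frac{2E_T}{1-\gamma}.\qquad∎$$

## D Proof of Theorem 3.4 and Corollary 3.5

### D.1 Two Lemmas

**Lemma D.1 (A planted row is hidden).** *Let $Z\in\mathbb R^{N\times2}$ have independent standard normal entries. A deterministic procedure adaptively chooses $v_1,\dots,v_M\in\mathbb R^N$ and observes $v_j^\top Z$. Let $\mathbb P_0$ be the law of its observations, and let $\mathbb P_{i,z}$ be their law when row $i$ is replaced by $z\in\mathbb R^2$. If $M(1+|z|^2)\le N/400$, then*

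$$\frac1N\sum_{i=1}^N\mathrm{TV}(\mathbb P_0,\mathbb P_{i,z})\le\frac1{10}.$$

*Proof.* By Gram–Schmidt, we may assume that the queries are orthonormal. Write $O\in\mathbb R^{M\times2}$ for the observations and $V=V(O)\in\mathbb R^{N\times M}$ for the queries. Let $h_i$ be the squared norm of row $i$ of $V$, and let $\mu_i$ be row $i$ of $VO$. Under $\mathbb P_0$, the entries of $O$ are independent standard normals. Therefore

$$\sum_ih_i=M,\qquad\sum_i\mathbb E_0|\mu_i|^2=2M.\tag{13}$$

Each query is a function of earlier answers. By the chain rule, the density of the observations at $O$ therefore equals the density of the nonadaptive measurement with $V(O)$ held fixed. Under $\mathbb P_{i,z}$ this is valid wherever $h_i<1$, since all conditional variances are then positive.

For fixed $V$, the conditional law of row $i$ given $O$ under $\mathbb P_0$ is $N(\mu_i,(1-h_i)I_2)$. Bayes' rule gives, on $\{h_i<1\}$,

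$$\frac{d\mathbb P_{i,z}}{d\mathbb P_0}=\frac1{1-h_i}\exp\Big(\frac{|z|^2}2-\frac{|z-\mu_i|^2}{2(1-h_i)}\Big).$$

If $h_i\le1/2$, then $(1-h_i)^{-1}\le1+2h_i$, so the logarithm of this ratio is at least

$$-|z||\mu_i|-\tfrac32|\mu_i|^2-2h_i|z|^2.$$

Using $1-e^{-t}\le t$ and $\mathbf 1\{h_i>1/2\}\le2h_i$, we get

$$\mathrm{TV}(\mathbb P_0,\mathbb P_{i,z})\le\mathbb E_0\big[|z||\mu_i|+\tfrac32|\mu_i|^2+2h_i|z|^2+2h_i\big].$$

By (13), the average over $i$ is at most $|z|\sqrt{2M/N}+(5+2|z|^2)M/N\le1/10$. ∎

**Lemma D.2 (Interpolation).** *Let $X$ consist of $2N$ unit vectors whose pairwise inner products lie in $[-1/2,1/2]$. Every $r\in\mathbb R^X$ extends to a function of RKHS norm at most $c\sqrt{\log N}\,|r|$.*

*Proof.* The series of $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$ has nonnegative coefficients. So does that of $\kappa_1$, because $\kappa_1'=\kappa_0$ and $\kappa_1(0)>0$. Thus, as a function of the inner product, $\mathcal K(t)=\sum_ka_kt^k$ with $a_k\ge0$ and $\sum_ka_k=1$.

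Every matrix $(\langle x,x'\rangle^k)_{x,x'\in X}$ is positive semidefinite. For $k\ge k_0:=\lceil\log_2(4N)\rceil$ it dominates $I/2$, by diagonal dominance. So the smallest eigenvalue of the kernel matrix is at least $\frac12\sum_{k\ge k_0}a_k$.

On $[0,1]$ we have $\kappa_1'\ge1/2$, and so $1-\varphi(1-s)\ge2^{1-L}s$ for $s\in[0,1]$. With $c_0=2^{1-L/2}/\pi$, it follows that

$$c_0\sqrt s\le\frac{\arccos\varphi(1-s)}\pi\le1-\mathcal K(1-s)\le k_0s+\sum_{k\ge k_0}a_k.$$

Taking $s=(c_0/2k_0)^2$ gives $\sum_{k\ge k_0}a_k\ge c_0^2/(4k_0)$. The minimum-norm interpolant therefore has squared norm $r^\top\mathcal K^{-1}r\le c\,|r|^2\log N$. ∎

### D.2 Proof of Theorem 3.4

**Step 1: The instances.** Choose inputs as in Lemma D.2. Normalized random sign vectors show that they exist with $d=O(\log N)$.

In state $s\in\{1,\dots,N\}$, action $0$ pays $0$ and action $1$ pays $r_s$. Both end the episode, so $\mathcal TQ=Q^\star=r$ for every $Q$. The replay weights are $w(s,a)=\omega_s/(2\sum_{s'}\omega_{s'})$.

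Put $\tau=2\sqrt{\log N}$. Draw a Gaussian matrix $Z$ as in Lemma D.1, a uniform state $i$ and a uniform sign $\varsigma$. Replace row $i$ of $Z$ by $z_\varsigma$, and define the instance as follows.

| Family | $\omega_s$ | $r_s$ | $z_\varsigma$ |
|---|---|---|---|
| (a) | $1+Z_{s1}/(2\tau)$ | $Z_{s2}/(\sqrt N\,\omega_s)$ | $\big(-2\tau(1-N^{-1/2}),\ \varsigma/2\big)$ |
| (b) | $1$ | $\varepsilon_0Z_{s2}/\tau$ | $\big(0,\ \varsigma\tau/(2\varepsilon_0)\big)$ |

In both cases $r_i=\varsigma/2$. Call the draw *valid* if every entry of $Z$ outside row $i$ has magnitude at most $\tau$. This has probability at least $1-4/N$. The two families consist of the valid draws. For large $N$, all their rewards lie in $[-1/2,1/2]$.

In family (a), $\omega_i=N^{-1/2}$ and every other $\omega_s$ lies in $[1/2,3/2]$. Hence $\underline w\ge N^{-3/2}/3$ and $|r|^2\le\frac14+4\tau^2$. Lemma D.2 gives Assumption 3.2 with $\varepsilon_\infty=0$ and $B=O(\log N)$.

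In family (b), $r$ is within $\varepsilon_0$ of a vector with a single nonzero entry $\pm1/2$. Lemma D.2 gives the assumption with $\varepsilon_\infty=\varepsilon_0$.

**Step 2: Gradients are linear measurements.** Write $\partial_q\ell(q,y)=\ell_0(q)+\ell_1(q)y$. Coordinate $j$ of the population gradient is

$$\frac1{2\sum_s\omega_s}\Big[\sum_s\omega_s\sum_a\ell_0(f_\theta(s,a))\,\partial_jf_\theta(s,a)+\sum_s\omega_sr_s\,\ell_1(f_\theta(s,1))\,\partial_jf_\theta(s,1)\Big].$$

The vector $(\omega_s)$ is affine in the first column of $Z$, and $(\omega_sr_s)$ is linear in the second. Their coefficients are known once $\theta$ is chosen. So each gradient coordinate is determined by two measurements of the kind in Lemma D.1, and the normalizer by one more.

In family (b), the same holds for any batch, because its weights are known once we condition on the batch randomness. The entire run can thus be simulated with $M=2PK+1$ measurements. We use this simulation on invalid draws as well.

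**Step 3: Conclusion.** We have $1+|z_\varsigma|^2\le c\log N$ in (a), and $1+|z_\varsigma|^2\le c\,\varepsilon_0^{-2}\log N$ in (b). The assumed bounds on $PK$ therefore let us apply Lemma D.1, after conditioning on the learner's randomness.

Under $\mathbb P_0$, the output is independent of $(i,\varsigma)$. Its action at state $i$ then disagrees with the sign $\varsigma$ with probability $1/2$. Under the planted law, this probability is at least $1/2-1/10$.

So the draw is valid and the action at $i$ is wrong with probability at least $0.4-4/N\ge1/3$. A wrong action at $i$ loses exactly $1/2$. By averaging, the learner fails with probability at least $1/3$ on some valid instance. ∎

### D.3 Proof of Corollary 3.5

Apply Theorem 3.3 with $T=1$, $\varepsilon=1/50$ and $\delta=1/300$. Since $\mathcal TQ_0=Q^\star$, (5) gives $\|Q_1-Q^\star\|_\infty\le1/8+6/50<1/4$. The greedy policy therefore loses less than $1/2$ at every state. The quantities $d$, $B$ and $\Gamma$ are all $O(\log N)$, so $PK=\operatorname{polylog}(N)$. The lower bound is Theorem 3.4. ∎

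## E Proof of Theorem 3.6

The idea is that units whose embedding is strongly aligned with a direction $v$ keep computing approximately $\lambda\langle v,x\rangle_+$, whatever the body does.

**Step 1: Uniform concentration.** For a unit vector $v$, let $I_v=\{i:\langle W_i,v\rangle\in[\lambda,\lambda+1]\}$. Put $\tau=c\sqrt{d+\log(m/\delta)}$.

Intersections of at most three halfspaces have VC dimension $O(d)$. So, with probability at least $1-\delta$, the empirical and Gaussian measures of all such sets differ by at most $\tau/\sqrt m$, and $\max_i|W_i|\le\tau$.

Write $z_+=\int_0^\infty\mathbf 1\{z>s\}\,ds$ and split the integral at $\tau$. For $W\sim N(0,I_d)$ and all unit vectors $v,x$, we obtain

$$\Big|\frac1m\sum_{i\in I_v}\langle W_i,x\rangle_+-\mathbb E\big[\mathbf 1\{\langle W,v\rangle\in[\lambda,\lambda+1]\}\langle W,x\rangle_+\big]\Big|\le\frac{\tau^2}{\sqrt m}+e^{-\tau^2/2}\le p.$$

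The last inequality uses the width assumption. Similarly, $|I_v|\le2pm$.

**Step 2: One output layer works for every body.** Decompose $\langle W,x\rangle=\langle W,v\rangle\langle v,x\rangle+\xi$, where $\xi$ is a centered Gaussian of variance at most one, independent of $\langle W,v\rangle$. The expectation in Step 1 is then within $2p$ of $p\lambda\langle v,x\rangle_+$.

Also, $|\sigma(z+\Delta_i)-z_+|\le D+1$. Hence, for all $\|\theta'\|_\infty\le1$,

$$\Big|\frac1{mp\lambda}\sum_{i\in I_v}\sigma\big(\langle W_i,x\rangle+\Delta_i(x;\theta')\big)-\langle v,x\rangle_+\Big|\le\frac{1+2+2(D+1)}\lambda=\frac\varepsilon B.$$

Given $y'=\int\langle v,\cdot\rangle_+\,d\nu\in\mathcal B_B$, set

$$\mathsf a_i^\circ=\frac1B\int\mathbf 1\{i\in I_v\}\,d\nu(v)\in[-1,1].$$

Integrating the previous bound gives $|f_{(\mathsf a^\circ,\theta')}-y'|\le\varepsilon$ for every $\theta'$ in the unit box. By (1),

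$$F(\mathsf a^\circ,\theta')\le F^\circ:=\max_X|y-y'|+\varepsilon.$$

**Step 3: Convergence.** Since $\beta_1=\beta_2$, we have $U=1$. Every body coordinate therefore contributes $\theta_j\partial_jF+|\partial_jF|\ge0$ to the left side of (7). The function $F$ is convex in $\mathsf a$, so

$$\langle\nabla F,\theta\rangle+\|\nabla F\|_1\ge\langle\nabla_{\mathsf a}F,\mathsf a-\mathsf a^\circ\rangle\ge F(\mathsf a,\theta')-F(\mathsf a^\circ,\theta')\ge F(\theta)-F^\circ.$$

By (2), $F$ is smooth with $S=2\beta G^2+G$. Lemma A.1, with $\tilde F=F$ and no gradient error, gives

$$F(\theta_K)\le F^\circ+\varepsilon+(1-\eta)^KF(\theta_0).$$

Taking the infimum over $y'$ completes the proof. ∎
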